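# Connectedness of Focally Sparse Networks: Minimax Rates and the Limits of Root-n Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately connectedness can be measured in a simultaneous-equation network. The network is an unknown multiple of a recorded, possibly dense matrix, plus at most $s$ unknown links in each row and column. We assume $n$ i.i.d. sub-Gaussian observations of $d$ variables, bounded spectral norms, a uniform rank condition, and $n\gtrsim s^3\log^2(dn)$. Let $\lambda_n=\sqrt{\log(dn)/n}$. Polynomially many convex programs estimate the whole matrix of equilibrium responses with spectral error $O(s\lambda_n)$. A single spillover is estimated at rate $n^{-1/2}+s\lambda_n\min(1,L\lambda_n)$, where $L$ is the $\ell_1$ norm of the shock weights in the receiving portfolio. If the number of units is at least $n^3$ and $d$ is polynomial in $n$, both rates are minimax for the worst recorded matrix. In that regime no estimator of the spectral radius improves on $s\lambda_n$, even with one latent link per unit. In the spatial model with own covariates and a spectral gap, root-$n$ estimation of the spectral radius is restored if $s^2\log(dn)=o(\sqrt n)$ and the instrument covariance is known accurately enough.

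*Keywords:* Connectedness, misspecified networks, simultaneous equations, spectral radius, minimax rates.

## 1 Introduction

Financial networks are estimated in order to measure connectedness. A regulator wants to know how a shock to some institutions moves a portfolio of others after all feedback, and how close the system is to instability. These quantities depend on every link at once, so errors too small to detect in any one link can add up. This paper determines how large the resulting error must be.

Diebold and Yılmaz (2014) measure connectedness by variance decompositions, and Demirer et al. (2018) compute such measures from penalized regressions. Krampe et al. (2023) give inference on individual impulse responses and variance shares in sparse vector autoregressions. For contemporaneous interactions, de Paula et al. (2025) identify unknown networks from panels, and Juodis et al. (2026) recover links by instrumental-variable screening. Lam and Souza (2020) add a sparse adjustment to recorded weight matrices, and Li et al. (2026) estimate spillover coefficients under dense measurement error.

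Our starting point is Chernozhukov, Huang and Wang (2021), henceforth CHW. They call a network *focally sparse* if it equals $\rho W+\Delta$, with $W$ recorded and $\Delta$ sparse. Connectedness motivates their work, but their theorems concern the individual coefficients. They allow temporal dependence and heavier tails than we do. They require $o(n)$ nonzero coefficients in the entire system, or an approximate version of this. They also require sparse inverse matrices, and a Jacobian with sparse singular values bounded below, as in Belloni et al. (2022). Related single-equation methods are those of Gautier and Rose (2011) and Gold et al. (2020). Chen et al. (2018) treat whole systems with a dense first stage and $o(n)$ equations.

To describe the results, write $y_t=A_yy_t+A_xx_t+\varepsilon_t$ with $y_t\in\mathbb R^p$, exogenous $x_t\in\mathbb R^q$, and $[A_y,A_x]=\rho W+\Delta$. Put $d=p+q$ and $B=I-A_y$. The equilibrium responses form the matrix $\Pi=B^{-1}A_x$, which is dense in general. For unit vectors $u$ and $v$, the *spillover* of the shock $v$ to the portfolio $u$ is $\tau=u^\top\Pi v$. The errors enter $u^\top y_t$ with weights $B^{-\top}u$, and we set $L=|B^{-\top}u|_1$.

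We obtain three results. All assume the conditions of Section 2.2: i.i.d. sub-Gaussian periods, at most $s$ unknown links per row and column, bounded spectral norms, a rank condition, and $n\gtrsim s^3\log^2(dn)$.

First, $\Pi$ is estimable by convex programming with spectral error $O(s\lambda_n)$, where $\lambda_n=\sqrt{\log(dn)/n}$. This controls all spillovers simultaneously. It needs no sparsity of $W$, of the first stage or of any covariance matrix, and no link known to be correctly recorded.

Second, a single spillover is estimable at rate
$$
\frac1{\sqrt n}+s\lambda_n\min(1,L\lambda_n). \tag{1}
$$
When $p\ge n^3$ and $d\le n^{O(1)}$, this is the minimax rate for the worst $W,u,v$. The root-$n$ rate is then uniformly attainable exactly when $Ls\log n\lesssim\sqrt n$. If $B^{-1}$ has bounded absolute row sums, this covers portfolios of up to order $n/(s\log n)^2$ units. For large $L$, one spillover is as hard to estimate as the entire matrix.

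Third, in the same regime the spectral radius of $A_y$ has no uniformly root-$n$ estimator, even if all links are nonnegative and each unit has at most one latent link. The obstacle is the unknown covariance of the instruments. In the model of Section 2.1 with a spectral gap, we determine how the rate improves as that covariance becomes known.

Several ingredients have predecessors. Using the restricted reduced form as an instrument goes back to Wold (1965); see also Brundy and Jorgenson (1974), who need a consistent initial estimate. We have no such estimate. Instead we halve, in each round, the dimension of the subspace on which the instruments are inaccurate. Each round combines the Dantzig selector (Candès and Tao, 2007) with a relaxation of the iteration of Landweber (1951). The rate $s\lambda_n$ is familiar from sparse covariance matrices, whose entries are directly estimable (Bickel and Levina, 2008; Cai and Zhou, 2012). Our debiasing weights follow Javanmard and Montanari (2014) and Athey et al. (2018).

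The closest lower bounds are those of Ren et al. (2015) and Cai and Guo (2017), from whom we take the idea of hiding a bias in unknown design correlations. In one sparse regression, the error for a unit-norm functional never exceeds order $\sqrt s\lambda_n$. Here the bias accumulates across equations and reaches $s\lambda_n$.

For vectors, $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ are the usual norms. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. We write $|M|_{\max}$ and $|M|_{\rm sum}$ for the maximum and the sum of the absolute entries. The $j$-th row of $M$ is $M_j$, and $\sigma_i(M)$ is its $i$-th largest singular value, taken as zero beyond the dimension. A matrix is *$s$-sparse* if every row and column has at most $s$ nonzero entries. The constants $c,C$, and those implicit in $\lesssim$, depend only on the constant $\kappa$ below.

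Section 2 gives the model and the estimator. Section 3 contains the upper bounds with their proofs, and the lower bound. The Appendix collects auxiliary lemmas and proves the lower bound.

## 2 Model and Estimation

### 2.1 Simple example

The *own-covariate model* is
$$
y_{j,t}=\sum_{k\ne j}(\rho W_{jk}+\Delta_{jk})y_{k,t}+\gamma_jx_{j,t}+\varepsilon_{j,t},\qquad |\gamma_j|\ge1/\kappa. \tag{2}
$$
The covariates of the other units are the instruments.

**REMARK 2.1** (Instruments chosen in advance can fail). Let unit 1 be a hub, with $y_1=x_1+(p-1)^{-1/2}\sum_{j>1}y_j+\varepsilon_1$. For $j>1$, let $y_j=\gamma_jx_j+\varepsilon_j$ with $\gamma_j=\pm1$. Put $h=(\gamma_j)_{j>1}/\sqrt{p-1}$ and $x_1=(\zeta-h^\top x_{-1})/2$, where $(\zeta,x_{-1})$ is standard normal. All relevant matrices are well conditioned, yet $\mathsf E(y_1x)=(0,h/2)$.

Fix any $N$ unit-norm linear combinations of $x$. By Hoeffding's inequality, some sign pattern makes all their covariances with $y_1$ of order at most $\sqrt{\log(2N)/p}$. So the identification condition in Lemma 3.3 of CHW can fail for any such list with $\log N=o(p)$.

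### 2.2 General model

Let $z_t=(y_t^\top,x_t^\top)^\top\in\mathbb R^d$ and
$$
y_t=Az_t+\varepsilon_t,\qquad A=[A_y,A_x]=\rho W+\Delta,\qquad |\rho|\le1 .
$$
Here $W\in\mathbb R^{p\times d}$ is known. Known sets $\mathcal S_j\subseteq\{1,\dots,d\}\setminus\{j\}$ contain the supports of $W_j$ and $\Delta_j$. For $P\in\mathbb R^{p\times q}$, let $Z_P=[P^\top,I_q]^\top$. We fix $\kappa\ge1$ and assume the following.

**(A1)** (Sampling) The pairs $(x_t,\varepsilon_t)$ are i.i.d. and $\mathsf E(\varepsilon_t|x_t)=0$. Unit-norm linear forms in $x_t$, and in $\varepsilon_t$ conditionally on $x_t$, have sub-Gaussian norm at most $\kappa$. The eigenvalues of $\Sigma=\mathsf E(x_tx_t^\top)$ lie in $[1/\kappa,\kappa]$.

**(A2)** (Focal sparsity) $\Delta$ is $s$-sparse, and $\|W\|,\|\Delta\|,\|B^{-1}\|\le\kappa$.

**(A3)** (Rank) $|Z_\Pi^\top a|_2\ge|a|_2/\kappa$ whenever $a$ is supported in some $\mathcal S_j$.

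Since $\mathsf E(z_t|x_t)=Z_\Pi x_t$, (A3) is the classical rank condition with a uniform constant. The errors may be heteroskedastic and correlated across units. The norm bounds exclude pervasive factors. We also require, for a large $C_0=C_0(\kappa)$,
$$
n\ge C_0s^3\log^2(dn). \tag{3}
$$

In model (2) the $\gamma_j$ count as entries of $\Delta$, and (A3) is automatic after enlarging $\kappa$. To see this, write $a=(a_y,\alpha e_j)$ with $a_{y,j}=0$. Then $Z_\Pi^\top a=\Pi^\top a'$ for $a'=a_y+\alpha B^\top e_j/\gamma_j$. As $a'_j=\alpha/\gamma_j$, we have $|a|_2\lesssim|a'|_2$, and also $\|\Pi^{-1}\|\lesssim1$.

Two identities will be used repeatedly. If $A'$ has $B'=I-A'_y$ invertible and $\Pi'=B'^{-1}A'_x$, then
$$
A'Z_P-P=B'(\Pi'-P),\qquad \Pi-\Pi'=B^{-1}(A-A')Z_{\Pi'}. \tag{4}
$$

### 2.3 Estimation

The procedure takes $s$ and $\kappa$ as inputs. Set
$$
\phi=\frac1{4\kappa^3},\qquad\varsigma=\frac1{16\kappa^4},\qquad\varpi=\frac{\varsigma}{4\kappa^2},\qquad R=\frac{12\kappa^2}{\varpi}.
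$$
Large constants $C_1,\dots,C_6$, an integer $J$, and finally $C_0$ are chosen in this order, depending only on $\kappa$.

Split the sample into four equal parts. Split the first part into $(J+1)(\lfloor\log_2p\rfloor+1)$ equal batches, dropping remainders. We write $\mathsf E_m$ for the average over the current batch or part, $m$ for its size, and $\lambda=\sqrt{\log(dn)/m}$.

For each $\rho'\in\{i/n:|i|\le n\}$, start from $P=0$ and $r=p$, and run the following round.

1. **Weak directions.** On a new batch, form $\hat z_t=Z_Px_t$ and $\hat G=\mathsf E_m(z_t\hat z_t^\top)$. Find $G'$ and $N\succeq0$ with $|G'-\hat G|_{\max}\le C_1\lambda$, $\|N\|\le C_1$ and $\operatorname{tr}N\le C_1r$, such that
$$a^\top(G'+N)a\ge\phi|a|_2^2\quad\text{for all $a$ supported in some }\mathcal S_j .$$
Put $\nu(a)=(a^\top Na)^{1/2}$.

2. **Links.** Make two passes on the same batch. The center $\Delta^c$ is zero in the first pass and is the first pass's output in the second. In each pass, let $\tilde\Delta_j$ minimize $|\delta|_1+C_2\sqrt s\,\nu(\delta-\Delta^c_j)$ over $\delta$ supported in $\mathcal S_j$, subject to
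$$|\delta|_2\le\kappa,\qquad\big|\mathsf E_m\{(y_{j,t}-\rho'W_j^\top z_t-\delta^\top z_t)\hat z_t\}\big|_\infty\le C_1\lambda .$$
Then find $\omega\in[0,1]^{p\times d}$ with row and column sums at most $s$, and $h\in[0,\infty)^p$, such that
$$\Big\{\sum_k(1-\omega_{jk})^2\tilde\Delta_{jk}^2\Big\}^{1/2}\le C'\sqrt s\lambda+h_j\quad\text{for all }j,\qquad|h|_2\le C'\sqrt r .$$
The first pass uses $C'=C_3$. The second uses $C'=C_4$ and adds the constraint $|h|_1\le C_4r\sqrt s$. The output of a pass keeps the entries of $\tilde\Delta$ with $\omega_{jk}\ge1/2$. Call the second output $\hat\Delta$, and set $\hat A=\rho'W+\hat\Delta$, $\hat B=I-\hat A_y$ and $\hat\Theta=\hat A-[I,0]$.

3. **Restart.** Obtain $B^+$ from $\hat B$ by raising singular values below $1/(2\kappa)$ to that level. Obtain $P^\circ$ from $(B^+)^{-1}\hat A_x$ by lowering singular values above $6\kappa^2$ to that level. Set $P=P^\circ$.

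4. **Correction.** Repeat the following $J$ times, each time on a new batch. With $\hat M=\mathsf E_m\{(y_t-Px_t)x_t^\top\}$, minimize $\kappa\|T\|_F^2-2\langle T,\hat M\rangle$ over
$$T=\varsigma(\hat B^\top\hat\Theta+\hat B^\top U_1+U_2\hat\Theta+U_3)Z_P,$$
subject to $\sum_i|U_i|_{\rm sum}\le C_5rs$, $\|P+T\|\le R$ and $\|P+T-P^\circ\|_*\le C_5r\sqrt s$. Add the minimizer to $P$.

Replace $r$ by $\lfloor r/2\rfloor$ and repeat. When $r=0$, run Steps 1–3 once, using the second part of the sample as the batch. The resulting $P^\circ$ is the *candidate* for $\rho'$. A grid value is discarded if any of its programs is infeasible.

5. **Selection.** For candidates $P,P'$, let $a,b$ be leading left and right unit singular vectors of $P'-P$. On the third part, compute $S(P,P')=\mathsf E_m\{a^\top(y_t-Px_t)\,b^\top x_t\}$. Let $\hat\Pi$ be the candidate minimizing $\max_{P'}|S(P,P')|$, or zero if there is none.

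The procedure consists of polynomially many singular value decompositions and semidefinite programs, each of polynomial size. The fourth part of the sample is kept for inference.

## 3 Main results

### 3.1 Consistency of $\hat\Pi$

Let $\bar\rho$ be a grid value within $1/n$ of $\rho$. We follow the run with $\rho'=\bar\rho$. We work on the event that Lemma A.1 holds for each sample average used in this subsection. There are $O(d^3+n^2)$ of them, so this event has probability at least $1-1/n$. By (3), $s^{3/2}\lambda$ is as small as we wish in every batch.

Put $c_0=1/(2\kappa^2)$. Call $P$ *$r$-accurate* if $\|P\|\le R$ and $\sigma_{r+1}(\Pi-P)\le c_0$. The starting value is $p$-accurate.

#### 3.1.1 Estimating the links

The first lemma shows that $r$ inaccurate directions cause damage of a size that depends on $r$ and not on $p$.

**LEMMA 3.1.** *If $P$ is $r$-accurate, Steps 1 and 2 are feasible. Moreover $\hat\Delta-\Delta=E^0-E$, where $E^0$ and $E$ are $3s$-sparse and*
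$$
\max_j|E^0_j|_2\lesssim\sqrt s\lambda,\qquad\|E\|_F\lesssim\sqrt r,\qquad\sum_j|E_j|_2\lesssim r\sqrt s. \tag{5}
$$

*Proof.* **Feasibility.** Write $\Pi-P=F_0+F_1$, where $\|F_0\|\le c_0$, $\operatorname{rank}F_1\le r$ and $\|F_1\|\lesssim1$. The conditional mean of $\hat G$ is $G=Z_\Pi\Sigma Z_P^\top$. For $a=(a_y,a_x)$ supported in $\mathcal S_j$,
$$
a^\top Ga\ge\tfrac12|\Sigma^{1/2}Z_\Pi^\top a|_2^2-\tfrac12|\Sigma^{1/2}(\Pi-P)^\top a_y|_2^2\ge\phi|a|_2^2-\kappa|F_1^\top a_y|_2^2 .
$$
So $G'=G$ and $N=\kappa\operatorname{diag}(F_1F_1^\top,0)$ are feasible in Step 1. The row $\Delta_j$ is feasible in Step 2, because its residual is $\varepsilon_{j,t}+(\rho-\bar\rho)W_j^\top z_t$.

**One row.** Let $a=\tilde\Delta_j-\Delta_j$ and $g=\nu(\Delta_j-\Delta_j^c)$. Comparing objective values and using the sparsity of $\Delta_j$ gives
$$
|a|_1+C_2\sqrt s\,\nu(a)\le2\sqrt s|a|_2+2C_2\sqrt s\,g .
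$$
The moment constraints give $|\hat G^\top a|_\infty\le2C_1\lambda$. By Step 1,
$$
\begin{aligned}
\phi|a|_2^2&\le2C_1\lambda|a|_1+C_1\lambda|a|_1^2+\nu(a)^2\\
&\le4C_1\sqrt s\lambda(|a|_2+C_2g)+8C_1s\lambda(|a|_2^2+C_2^2g^2)+8|a|_2^2/C_2^2+8g^2 .
\end{aligned}
$$
Take $C_2^2\ge32/\phi$. Since $8C_1s\lambda\le\phi/4$, we obtain
$$
|\tilde\Delta_j-\Delta_j|_2\lesssim\sqrt s\lambda+\nu(\Delta_j-\Delta^c_j). \tag{6}
$$

**Pruning.** Suppose $|\tilde\Delta_j-\Delta_j|_2\le C'\sqrt s\lambda+h_j^*$ for some $h^*$ satisfying the constraints on $h$. Then $h^*$ and the indicator of the support of $\Delta$ are feasible for the pruning program. Any solution $(\omega,h)$ gives a $2s$-sparse output. Its $j$-th row is within $2(C'\sqrt s\lambda+h_j)$ of $\tilde\Delta_j$. Splitting each row of the error into two multiples of itself, we can write the error as $E^0-E$ with both matrices $3s$-sparse and
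$$
|E^0_j|_2\le3C'\sqrt s\lambda,\qquad|E_j|_2\le h_j^*+2h_j .
$$

**The two passes.** In the first pass, $\sum_j\nu(\Delta_j)^2\le\|\Delta\|^2\operatorname{tr}N\lesssim r$. So (6) and pruning give $\Delta^c-\Delta=D^0-D$, where $D^0$ and $D$ satisfy the first two bounds in (5).

In the second pass, (6) is therefore at most $C\{\sqrt s\lambda+\nu(D_j)\}$, and $\sum_j\nu(D_j)^2\lesssim r$. Let $\bar D$ be $D$ with its nonzero rows scaled to unit length. Lemma A.2 gives $\|\bar D\|^2\le3s$. By the Cauchy–Schwarz inequality,
$$
\sum_j\nu(D_j)\le\|D\|_F\{\operatorname{tr}(\bar DN\bar D^\top)\}^{1/2}\lesssim\sqrt r\sqrt{sr}.
$$
Pruning now yields (5). ∎

#### 3.1.2 Halving the inaccurate subspace

**LEMMA 3.2.** *If $r\ge1$ and $P$ is $r$-accurate, a full round returns an $\lfloor r/2\rfloor$-accurate matrix.*

*Proof.* Define the unobserved system $A^*=\hat A+E=\bar\rho W+\Delta+E^0$, with associated matrices $B^*$ and $\Pi^*$. Lemma A.2 gives $\|A^*-A\|\lesssim s\lambda$. With (4), it follows that
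$$
\|B^{*-1}\|\le2\kappa,\qquad\|B^*\|\le4\kappa,\qquad\|\Pi^*\|\le6\kappa^2,\qquad\|\Pi^*-\Pi\|\lesssim s\lambda. \tag{7}
$$
Let $E_y$ be the first $p$ columns of $E$. From (5),
$$
\|E\|_*\lesssim r\sqrt s,\qquad|E|_{\rm sum}\lesssim rs,\qquad|E_y^\top E|_{\rm sum}\le\sum_j|E_j|_1^2\lesssim rs. \tag{8}
$$

**Restart.** Let $\|\cdot\|_\circ$ be the Frobenius or the nuclear norm. Lemma A.3 and (7) give $\|B^+-\hat B\|_\circ\le\|B^*-\hat B\|_\circ\le\|E\|_\circ$. Also
$$
B^+\Pi^*-\hat A_x=(B^+-B^*)\Pi^*+A^*_x-\hat A_x .
$$
Thus $(B^+)^{-1}\hat A_x$ is within $C\|E\|_\circ$ of $\Pi^*$. By Lemma A.3 again, lowering its singular values at most doubles this distance. Hence
$$
\|P^\circ-\Pi^*\|_F\lesssim\sqrt r,\qquad\|P^\circ-\Pi^*\|_*\lesssim r\sqrt s. \tag{9}
$$

**A feasible step.** At a current iterate $P$, put $F=\Pi^*-P$ and $T^*=\varsigma B^{*\top}B^*F$. By (4),
$$
T^*=\varsigma(\hat B-E_y)^\top(\hat\Theta+E)Z_P .
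$$
This has the form required in Step 4, with $(U_1,U_2,U_3)=(E,-E_y^\top,-E_y^\top E)$. By (8) it meets the first constraint.

Next, $0\preceq I-\varsigma B^{*\top}B^*\preceq(1-\varpi)I$. In the spectral or the nuclear norm, and for any center $P^c$, this gives
$$
\|P+T^*-P^c\|_\circ\le(1-\varpi)\|P-P^c\|_\circ+2\|\Pi^*-P^c\|_\circ .
$$
The current $P$ lies in both balls of Step 4. Taking $P^c=0$ and $P^c=P^\circ$, and using (7) and (9), shows that $P+T^*$ does too. So $T^*$ is feasible.

**Contraction.** Write $\|M\|_\Sigma=\|M\Sigma^{1/2}\|_F$ and $\mathcal Q(T)=\kappa\|T\|_F^2-2\langle T,F\Sigma\rangle$. Then $\|F-T\|_\Sigma^2\le\|F\|_\Sigma^2+\mathcal Q(T)$ for every $T$, and
$$
\mathcal Q(T^*)\le(16\kappa^4\varsigma^2-2\varsigma)\|B^*F\|_\Sigma^2\le-\varpi\|F\|_\Sigma^2 .
$$
Let $\hat T$ be the minimizer in Step 4 and $\Xi=\hat M-(\Pi-P)\Sigma$. Optimality gives
$$
\mathcal Q(\hat T)\le\mathcal Q(T^*)+2\langle\hat T-T^*,(\Pi-\Pi^*)\Sigma\rangle+2\langle\hat T-T^*,\Xi\rangle .
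$$
The first inner product is $O(r\sqrt s\cdot s\lambda)$, by the nuclear constraint and (7).

The second pairs the differences in $U_1,U_2,U_3$ with the matrices $\hat B\Xi Z_P^\top$, $\Xi Z_P^\top\hat\Theta^\top$ and $\Xi Z_P^\top$. The rows of $\hat B$ and $\hat\Theta$ have bounded length, and $\|P\|\le R$. All three are determined by earlier batches. By Lemma A.1 every entry of these matrices is $O(\lambda)$, so the second inner product is $O(rs\lambda)$. Therefore
$$
\|F-\hat T\|_\Sigma^2\le(1-\varpi)\|F\|_\Sigma^2+Crs^{3/2}\lambda .
$$

After $J$ steps, (9) gives $\|\Pi^*-P\|_F^2\le Cr\{(1-\varpi)^J+s^{3/2}\lambda\}\le c_0^2r/8$. Thus $\sigma_{\lfloor r/2\rfloor+1}(\Pi^*-P)\le c_0/2$. Since $\|\Pi-\Pi^*\|\le c_0/2$, the claim follows. ∎

**THEOREM 3.1** (The whole response matrix). *Under (A1)–(A3) and (3), with probability at least $1-1/n$,*
$$\|\hat\Pi-\Pi\|\le Cs\lambda_n .$$

*Proof.* By Lemma 3.2, the run with $\bar\rho$ reaches a $0$-accurate matrix. In its last use of Steps 1–3 we have $\lambda\lesssim\lambda_n$, and Lemma 3.1 gives $E=0$. The bounds (7) then hold with $A^*=\hat A$, so Step 3 changes no singular value. The candidate $\bar P=\hat B^{-1}\hat A_x$ satisfies, by (4),
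$$
\Pi-\bar P=B^{-1}\{(\rho-\bar\rho)W-E^0\}Z_{\bar P},\qquad\max_j|E^0_j|_1\lesssim s\lambda_n,\qquad\|\Pi-\bar P\|\lesssim s\lambda_n. \tag{10}
$$
In Step 5, $S(P,P')=a^\top(\Pi-P)\Sigma b+O(\lambda_n)$. The criterion is thus $O(s\lambda_n)$ at $\bar P$, and hence at $\hat\Pi$. For the pair $(\hat\Pi,\bar P)$,
$$
S(\hat\Pi,\bar P)=\|\bar P-\hat\Pi\|\,b^\top\Sigma b+O(s\lambda_n).
$$
So $\|\bar P-\hat\Pi\|\lesssim s\lambda_n$. ∎

**REMARK 3.1** (Discussion of the assumptions). Row sparsity alone would not suffice. In (2), let each unit $j>1$ load on unit 1 with weight $\pm p^{-1/2}$, and let covariates and reduced-form errors be standard normal. Flipping one sign costs Kullback–Leibler divergence $2n/p$. By Assouad's lemma (Tsybakov, 2009), the first column of $\Pi$ is not consistently estimable when $n\le p$. We do not claim that the sample size (3) is the smallest possible.

**REMARK 3.2** (Temporal dependence). Suppose the process is stationary with $\beta$-mixing coefficients $\beta(\cdot)$, so that $x_t$ may contain lags. Every $g$-th date forms a sample within total variation $n\beta(g)$ of an i.i.d. one (Yu, 1994). All our upper bounds apply to that sample, with $n$ replaced by $\lfloor n/g\rfloor$ and this extra failure probability.

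### 3.2 Inference on connectedness

From now on $\mathsf E_m$ averages over the fourth part of the sample.

#### 3.2.1 Spillovers

Fix unit vectors $u,v$. Let $\mathcal D$ consist of $v$ and, for every candidate $P$, the rows of $Z_P$ and the unit vector along $(P-\hat\Pi)^\top u$ when this is nonzero. Choose weights $\alpha_t$ minimizing $\mathsf E_m\alpha_t^2$ subject to
$$
\max_{b\in\mathcal D}|b^\top\{v-\mathsf E_m(\alpha_tx_t)\}|\le C_6\lambda_n,\qquad\max_t|\alpha_t|\le C_6\sqrt{\log(dn)} .
$$
Set $\alpha_t=0$ if this is infeasible. With $\hat e_t=u^\top(y_t-\hat\Pi x_t)$, define
$$
\check\tau=u^\top\hat\Pi v+\mathsf E_m(\alpha_t\hat e_t),\qquad\hat V=\mathsf E_m(\alpha_t^2\hat e_t^2).
$$
This estimator does not use $L$.

**THEOREM 3.2** (Linearization). *Assume (A1)–(A3) and (3), and let $e_t=u^\top B^{-1}\varepsilon_t$. With probability at least $1-2/n$, we have $\mathsf E_m\alpha_t^2\le v^\top\Sigma^{-1}v+C\lambda_n$ and*
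$$
|\check\tau-\tau-\mathsf E_m(\alpha_te_t)|\le Cs\lambda_n\min(1,L\lambda_n).
$$
*Consequently $\check\tau$ attains the rate (1) in probability, uniformly over these laws. If also $\operatorname{Var}(e_t|x_t)\ge1/\kappa$ and $Ls\log(dn)=o(\sqrt n)$, then $\sqrt{m/\hat V}\,(\check\tau-\tau)\Rightarrow N(0,1)$.*

*Proof.* Condition on the first three parts, on the event of Theorem 3.1. By Lemma A.1 and a sub-Gaussian tail bound, the weights $v^\top\Sigma^{-1}x_t$ are feasible. Their mean square is at most $v^\top\Sigma^{-1}v+C\lambda_n$. Put $\iota=v-\mathsf E_m(\alpha_tx_t)$. Then
$$
\check\tau-\tau=\mathsf E_m(\alpha_te_t)-u^\top(\Pi-\hat\Pi)\iota .
$$
For any given vector $f$ determined by the first three parts, Lemma A.1 gives $\mathsf E_m(f^\top x_t)^2\lesssim|f|_2^2$. By the Cauchy–Schwarz inequality,
$$
|f^\top\iota|\lesssim|f|_2. \tag{11}
$$
Taking $f=(\Pi-\hat\Pi)^\top u$ bounds the remainder by $Cs\lambda_n$.

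For the other bound, let $g=B^{-\top}u$. By (10),
$$
u^\top(\Pi-\hat\Pi)\iota=-g^\top E^0Z_{\bar P}\iota+u^\top(\bar P-\hat\Pi)\iota+(\rho-\bar\rho)g^\top WZ_{\bar P}\iota .
$$
The first term is at most $|g|_1\max_j|E_j^0|_1|Z_{\bar P}\iota|_\infty\lesssim Ls\lambda_n^2$. The second is $O(s\lambda_n^2)$ by the choice of $\mathcal D$. The third is $O(1/n)$ by (11). Since $L\ge1/\|B\|\ge c$, the sum is $O(Ls\lambda_n^2)$.

The events just used involve only the $x_t$ of the fourth part, as do the weights. Condition on these as well. The $e_t$ are then independent, centered and sub-Gaussian, so $\mathsf E_m(\alpha_te_t)=O_P(n^{-1/2})$.

Because $v\in\mathcal D$, we have $\mathsf E_m(\alpha_tv^\top x_t)\ge1/2$, and hence $\mathsf E_m\alpha_t^2\ge c$. So $V=\mathsf E_m\{\alpha_t^2\operatorname{Var}(e_t|x_t)\}\ge c$. The Lyapunov ratio is $O(\max_t|\alpha_t|/\sqrt m)=O(\lambda_n)$, which gives the normal limit with $V$ in place of $\hat V$. Finally, $\mathsf E_m(\alpha_t^2e_t^2)-V$ is centered with conditional variance $O(\lambda_n^2)$. Also $\mathsf E_m\{\alpha_t^2(\hat e_t-e_t)^2\}\lesssim s^2\log^2(dn)/n\to0$. Thus $\hat V/V\to1$ in probability. ∎

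#### 3.2.2 The spectral radius and other smooth measures

Call a real functional $f$ *regular at $\Pi$* if it extends holomorphically to the complex ball $\|P-\Pi\|<c$ and is bounded there by $C$. Spillovers are regular. In model (2), Lemma A.4 shows that the Leontief responses $u^\top B^{-1}v$ are regular. So is the spectral radius $\mu$ of $A_y$, under the following condition.

**(A4)** (Spectral gap) $A_y=\mu ab^\top+A_0$, where $b^\top a=1$, $A_0a=0$, $b^\top A_0=0$, $|a|_2|b|_2\le\kappa$ and $\mu\ge2/\kappa$. Moreover $\|(\zeta I-A_0)^{-1}\|\le\kappa$ for all complex $\zeta$ with $|\zeta|\ge\mu-1/\kappa$.

Let $\hat\Sigma$ be symmetric, with eigenvalues in $[1/\kappa,\kappa]$. It may be a fixed matrix or be computed from the first three parts. Define
$$
\hat\psi_t=(y_t-\hat\Pi x_t)^\top\nabla f(\hat\Pi)\hat\Sigma^{-1}x_t,\qquad\check f=f(\hat\Pi)+\mathsf E_m\hat\psi_t .
$$

**THEOREM 3.3.** *Assume (A1)–(A3) and (3), and let $f$ be regular at $\Pi$. Then $f(\hat\Pi)-f(\Pi)=O_P(s\lambda_n)$. If $\|\hat\Sigma-\Sigma\|=O_P(\eta)$, then*
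$$
\check f-f(\Pi)=\mathsf E_m\psi_t+O_P\{s\lambda_n(s\lambda_n+\eta)\},\qquad\psi_t=(B^{-1}\varepsilon_t)^\top\nabla f(\Pi)\Sigma^{-1}x_t ,
$$
*and $\mathsf E_m\psi_t=O_P(n^{-1/2})$. If further $s^2\log(dn)=o(\sqrt n)$, $\eta s\sqrt{\log(dn)}\to0$ and $\operatorname{Var}\psi_t\ge c$, then*
$$\sqrt{m/\mathsf E_m\hat\psi_t^2}\;\{\check f-f(\Pi)\}\Rightarrow N(0,1).$$

*Proof.* By Cauchy's estimates, the first two derivatives of $f$ are bounded with respect to the spectral norm on a smaller ball. The dual norm is the nuclear norm. With $F=\Pi-\hat\Pi$ and $\hat Q=\nabla f(\hat\Pi)$, Theorem 3.1 therefore gives
$$
\|\hat Q\|_*\lesssim1,\qquad\|\hat Q-\nabla f(\Pi)\|_*\lesssim s\lambda_n,\qquad f(\hat\Pi)+\langle\hat Q,F\rangle=f(\Pi)+O(s^2\lambda_n^2).
$$
The first claim follows.

Given the first three parts, $\hat\psi_t-\psi_t$ has mean
$$\langle\hat Q,F\Sigma\hat\Sigma^{-1}\rangle=\langle\hat Q,F\rangle+O_P(s\lambda_n\eta).$$
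A singular value decomposition shows that any quadratic form $z_t^\top Mz_t$ has $L^4$ norm $O(\|M\|_*)$. So $\psi_t$ has bounded fourth moment, and $\hat\psi_t-\psi_t$ has conditional $L^4$ norm $O_P(s\lambda_n+\eta)$. Chebyshev's inequality gives the expansion. The same moment bounds give Lyapunov's condition and the consistency of $\mathsf E_m\hat\psi_t^2$. ∎

**REMARK 3.3.** The condition on $\eta$ holds if the distribution of $x_t$ is known, as in a designed experiment. Under the stated condition on $s$, it also holds if $\Sigma$ is $s$-sparse, because thresholding gives $\eta=s\lambda_n$ (Bickel and Levina, 2008).

### 3.3 Optimality of the rates

Given $W$ and $u$, let $\mathcal P(\bar L,\eta)$ be the set of Gaussian laws from model (2) that satisfy (A1)–(A3), have nonnegative links, and obey
$$|B^{-\top}u|_1\le\bar L,\qquad\|\Sigma-I\|\le\eta .$$
The error covariance is unknown and need not be diagonal.

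**THEOREM 3.4** (Lower bound). *There are absolute constants $\kappa_0,n_0,c>0$ with the following property. Let $\kappa\ge\kappa_0$, $s\ge2$, $n\ge\max(n_0,s^3\log^2n)$ and $p\ge n^3$. Let $6\le\bar L\le\infty$ and $n^{-1/8}\le\eta\le1/4$, and put $\lambda_0=\sqrt{\log n/n}$.*

*Then there is a group of units for which the following holds. Take $W$ to be the row-normalized complete graph on the group, and $u=v$ its normalized indicator. Every estimator $\tilde\tau$ satisfies*
$$
\sup_{\mathcal P(\bar L,\eta)}\mathsf P\Big[|\tilde\tau-\tau|\ge c\big\{n^{-1/2}+s\lambda_0\min(\eta,\bar L\lambda_0)\big\}\Big]\ge\frac13 .
$$
*For $\bar L=\infty$, the same bound holds for estimating the spectral radius $\mu$, over the laws that also satisfy (A4).*

The proof is in Appendix A.2.

**COROLLARY 3.1** (Minimax rates). *In the setting of Theorem 3.4, suppose also that (3) holds and $p\le n^{O(1)}$. The minimax rates are*
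$$
n^{-1/2}+s\lambda_n\min(\eta,\bar L\lambda_n)\quad\text{for }\tau,\qquad n^{-1/2}+s\lambda_n\eta\quad\text{for }\mu ,
$$
*where the second is for $\bar L=\infty$ under (A4). If $\Sigma$ is restricted only by (A1), the minimax rate for $\tau$ is (1) with $L=\bar L$. In that case, for $\bar L=\infty$, the minimax rate is $s\lambda_n$ both for $\mu$ and for $\Pi$ in spectral norm.*

*Proof.* Here $\lambda_0\asymp\lambda_n$, and (3) gives $s\lambda_n\le n^{-1/6}\le\eta$. The upper bounds follow from Theorems 3.1–3.3, with $\hat\Sigma=I$. The lower bounds follow from Theorem 3.4. For unrestricted $\Sigma$ take $\eta=1/4$, and for $\Pi$ use $|u^\top Mv|\le\|M\|$. ∎

**REMARK 3.4.** The case $s=2$ allows each unit its own covariate and one latent link. Even then, with unrestricted $\Sigma$, no debiasing method gives a uniformly root-$n$ estimator of the spectral radius. The corollary also shows that the condition on $\eta$ in Theorem 3.3 has the right order within the range $\eta\ge n^{-1/8}$. The lower bound concerns a particular recorded matrix, and other matrices may allow faster rates.

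## Appendix

### A.1 Some Useful Lemmas

**LEMMA A.1.** *Assume (A1)–(A2). Let $a,b\in\mathbb R^d$ be independent of a batch of size $m\ge\log(dn)$. With conditional probability at least $1-(dn)^{-10}$,*
$$\big|a^\top\{\mathsf E_m(z_tz_t^\top)-\mathsf E(z_tz_t^\top)\}b\big|\le C|a|_2|b|_2\lambda .$$

*Proof.* The vector $z_t$ is a bounded linear image of $(x_t,\varepsilon_t)$. So the product $a^\top z_t\,b^\top z_t$ has sub-exponential norm $O(|a|_2|b|_2)$. Apply Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1). ∎

**LEMMA A.2.** *If each column of $M$ has at most $k$ nonzero entries, then $\|M\|\le\sqrt k\max_j|M_j|_2$.*

*Proof.* We have $|Ma|_2^2\le\sum_j|M_j|_2^2\sum_{l:M_{jl}\ne0}a_l^2\le k\max_j|M_j|_2^2\,|a|_2^2$. ∎

**LEMMA A.3** (Mirsky, 1960). *For matrices $M,M'$ of equal size, the vector $(\sigma_i(M)-\sigma_i(M'))_i$ has $\ell_2$ norm at most $\|M-M'\|_F$ and $\ell_1$ norm at most $\|M-M'\|_*$.*

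**LEMMA A.4.** *In model (2) under (A2), $u^\top B^{-1}v$ is a regular functional of $\Pi$ for unit vectors $u,v$. Under (A4), so is the spectral radius $\mu$.*

*Proof.* Let $\operatorname{Dg}$ extract the diagonal of a matrix, and put $\Psi(P)=I-\{\operatorname{Dg}(P^{-1})\}^{-1}P^{-1}$. Since $\Pi^{-1}=\operatorname{diag}(\gamma)^{-1}B$ and $B_{jj}=1$, we have $\Psi(\Pi)=A_y$. The map $\operatorname{Dg}$ does not increase the spectral norm. By Neumann series, $\Psi$ and $(I-\Psi)^{-1}$ are holomorphic, bounded and Lipschitz on a complex ball of radius $c$ around $\Pi$. This proves the first claim.

Under (A4),
$$
(\zeta I-A_y)^{-1}=\frac{ab^\top}{\zeta-\mu}+(\zeta I-A_0)^{-1}(I-ab^\top).
$$
This is bounded by $C$ on the region where $|\zeta|\ge\mu-1/\kappa$ and $|\zeta-\mu|\ge1/(4\kappa)$. On a smaller ball, $\Psi(P)$ therefore has no eigenvalue in that region. By continuity it has exactly one eigenvalue in the disc $|\zeta-\mu|<1/(4\kappa)$. This eigenvalue is simple, so it is holomorphic in $P$. It is bounded, has the largest modulus, and is real for real $P$. ∎

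### A.2 Proof of Theorem 3.4

**Step 1: Sizes.** Let $s'=s-1$ and $\theta^2=\log n/(24n)$. Define
$$
k_0=\lfloor\min(\bar L^2/16,\ \eta^2/\theta^2)\rfloor,\qquad b=\lceil s'k_0\theta^2/\eta^2\rceil,\qquad K=\lfloor k_0/b\rfloor,\qquad k=bK .
$$
Then $k_0\ge2$ and $b\le s'$. If $b=1$, then $k=k_0$. If $b\ge2$, then $b^2/k_0\le2s^2\theta^2/\eta^2\le n^{-1/12}$, so $k\ge k_0/2$ and $b/K\le2n^{-1/12}$. In both cases $k$ and $s'K$ are at most $\eta^2/\theta^2\le n$. Set
$$
\pi=s'\theta^2\sqrt k\asymp s\lambda_0\min(\eta,\bar L\lambda_0).
$$
Note that $\pi\le s\theta\le n^{-1/6}$ and $s^{3/2}\theta\le1$.

The group $\mathcal R$ has $k$ units, labeled by $\{1,\dots,b\}\times\{1,\dots,K\}$. Let $\mathcal O$ be the set of other units, and $u=\mathbf 1_{\mathcal R}/\sqrt k$.

**Step 2: A prior on latent links.** Assign to each pair $(l,i)$, with $l\le s'$ and $i\le K$, its own block of $\lfloor n^2/2\rfloor$ units in $\mathcal O$. This is possible because $p\ge n^3$. Draw a source $o_{l,i}$ uniformly from each block. Draw uniform permutations $\sigma_{l,j}$ of $\{1,\dots,K\}$ for $l\le s'$ and $j\le b$. All draws are independent. Let $T_{l,i}=\{(j,\sigma_{l,j}(i)):j\le b\}$, and define
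$$
D=\theta\sum_{l,i}\mathbf 1_{T_{l,i}}e_{o_{l,i}}^\top,\qquad\beta=\theta\sum_{l,i}e_{o_{l,i}} .
$$
For each $l$, the sets $T_{l,i}$ partition $\mathcal R$. Hence $D$ is $s'$-sparse, and
$$
\|D\|\le s\theta,\qquad|\beta|_2\le\eta,\qquad D\beta=\pi u .
$$

**Step 3: The laws.** Let $Q_a=I_k-auu^\top$ and $a_1=(1-\pi)/2$. Generate the data by
$$
x_{\mathcal R}=u\xi+(I-uu^\top)\chi,\qquad y_{\mathcal O}=x_{\mathcal O}+\varepsilon_{\mathcal O},\qquad y_{\mathcal R}=Q_{1/2}^{-1}x_{\mathcal R}+Q_{a_1}^{-1}\zeta .
$$
Here $\chi$ and $\varepsilon_{\mathcal O}$ are independent standard normal vectors, independent of the rest. The vectors $(\xi,\zeta)\in\mathbb R^{1+k}$ and $x_{\mathcal O}$ are jointly Gaussian, and each is standard normal. Under the null law they are independent. Under the alternative indexed by $(D,\beta)$, their cross-covariance is
$$
H=\begin{pmatrix}\beta^\top\\D(I-\beta\beta^\top)\end{pmatrix}=\begin{pmatrix}1\\-\pi u\end{pmatrix}\beta^\top+\begin{pmatrix}0\\D\end{pmatrix},\qquad\|H\|\le\tfrac12 .
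$$
Matching covariances shows that, under the alternative, $\mathsf E(\zeta|x)=D(x_{\mathcal O}-\beta\xi)=Dx_{\mathcal O}-\pi u\xi$. Also $Q_{a_1}Q_{1/2}^{-1}=I+\pi uu^\top$. Each law therefore satisfies
$$
Q_ay_{\mathcal R}=x_{\mathcal R}+D'y_{\mathcal O}+\text{error},
$$
where the error is Gaussian, independent of $x$, and has bounded covariance. Here $(a,D')=(1/2,0)$ under the null and $(a,D')=(a_1,D)$ under the alternative.

We have $Q_a=(1-a/k)(I-\rho W)$ with $\rho=a(k-1)/(k-a)\le1/2$. So these are laws from model (2). On $\mathcal R$ the own coefficient is $\gamma=k/(k-a)\le4/3$, and the latent links are $\gamma D'$. Conditions (A1)–(A3) hold with an absolute $\kappa_0$. Furthermore,
$$
\|\Sigma-I\|\le|\beta|_2\le\eta,\qquad|B^{-\top}u|_1\le\frac{\sqrt k(1+\gamma s\theta)}{1-\rho}\le4\sqrt k\le\bar L .
$$

The eigenvalue $\rho$ of $A_y$ has right eigenvector $(u,0)$ and left eigenvector $(u,\gamma D'^\top u/\rho)$. The remaining part of $A_y$ has norm at most $1/(k-1)+\gamma s\theta$. When $\bar L=\infty$ this tends to zero, so (A4) holds with $\mu=\rho$.

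Finally $\tau=1/(1-a)$. The null and the alternatives thus differ by at least $\pi$ in $\tau$, and by at least $\pi/4$ in $\rho$.

**Step 4: The laws cannot be distinguished.** Let $H,H'$ be independent draws from the prior. Gaussian integration gives, for the chi-square divergence of the mixture from the null,
$$
1+\chi^2=\mathsf E\det(I-X)^{-n},\qquad X=HH'^\top .
$$
Since $\|X\|\le1/4$, the series for the logarithm gives $-\log\det(I-X)\le\operatorname{tr}X+\|X\|_F^2$.

Let $\mathcal I$ be the set of pairs $(l,i)$ with $o_{l,i}=o'_{l,i}$, and let $Y=\sum_{(l,i)\in\mathcal I}|T_{l,i}\cap T'_{l,i}|$. Only the columns indexed by $\mathcal I$ contribute to $X$. On them, write $H=V+\bar D$ and $H'=V+\bar D'$ according to the two summands in Step 3. Then $\|V\|_F^2\le2\theta^2|\mathcal I|$, and the inner products of $V$ with $\bar D$ and $\bar D'$ are nonpositive. Hence
$$
\operatorname{tr}X\le\theta^2(2|\mathcal I|+Y),\qquad
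\|X\|_F\le\|V\|_F(\|H'\|+\|D\|)+\|D\|\|\bar D'\|_F\le3\theta|\mathcal I|^{1/2},
$$
where the last step uses $s^{3/2}\theta\le1$. Consequently
$$
1+\chi^2\le\mathsf E\,n^{(11|\mathcal I|+Y)/24}.
$$

If $b=1$, then $Y\le|\mathcal I|$. Suppose $b\ge2$. Two independent permutations agree at $h$ given points with probability $(K-h)!/K!\le(e/K)^h$. Expanding the product over points of agreement gives, for large $n$,
$$
\mathsf E(n^{Y/24}\mid\mathcal I)\le(1+en^{1/24}/K)^{b|\mathcal I|}\le\exp(2en^{-1/24}|\mathcal I|)\le n^{|\mathcal I|/24}.
$$
The variable $|\mathcal I|$ is binomial, with at most $n$ trials and success probability $1/\lfloor n^2/2\rfloor$. In both cases,
$$
1+\chi^2\le\mathsf E\,n^{|\mathcal I|/2}\le(1+3n^{-3/2})^n\to1 .
$$
The total variation distance between the null and the mixture thus tends to zero. Under one of the two, any estimator errs by at least half the separation with probability at least $1/3$. This gives the second term of the bound.

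**Step 5: The parametric term.** Use the data equations of Step 3 with $\pi=1/(2\sqrt n)$. Keep the null law. Under the alternative, let $\zeta+\pi u\xi$, $\xi$ and $x_{\mathcal O}$ be independent and standard normal. This is the model with $(a,D')=(a_1,0)$ and $\Sigma=I$. The Kullback–Leibler divergence is $n\pi^2/2=1/8$, so by Pinsker's inequality the total variation distance is at most $1/4$. This gives the term $n^{-1/2}$. Taking the larger of the two lower bounds completes the proof. ∎
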